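# Approximation Schemes for Poolco Market Clearing on Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator of a capacitated power network must choose a set of customers who can all be served in full, by any suppliers and within a budget. Cook, Faber, Marathe, Srinivasan and Sussmann showed that on general networks with $m$ edges, the maximum number of such customers is hard to approximate within $m^{1/2-\epsilon}$. We ask how much of this hardness remains on planar networks.

We give polynomial-time approximation schemes for the number of accepted customers and for the number of denied ones. They apply to planar networks, and to networks that have bounded genus after a bounded number of nodes are deleted. Demands, capacities and prices are arbitrary, and no constraint is relaxed. For $k$ customers with arbitrary weights, a nested local search reaches any fixed accuracy on these networks in time $2^{k^{o(1)}}$ times a polynomial. It takes polynomial time if there are boundedly many distinct weights. In contrast, maximizing the number of bilateral contracts is APX-hard on planar networks with unit capacities.

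**Key words and phrases:** Market clearing, all-or-nothing flow, splittable flow, planar graphs, local search, approximation schemes.

## 1 Introduction

In a deregulated electricity market, the requests submitted to the system operator may exceed what the transmission network can carry. The operator must then deny some of them. Cook et al. [7] studied the complexity of this decision in a flow model where power may be split among many paths and the outputs of different generators are indistinguishable. They considered two forms of trade.

**Bilateral contracts:** Each request names a seller and a buyer. Accepting it fixes the injection at one and the withdrawal at the other.

**Poolco markets:** Each request names only a buyer. The operator purchases the power from any suppliers, subject to a budget. Bilateral contracts with a common seller are a special case.

Both forms are hard on general networks. With a single supplier and unit capacities, the number of satisfied requests cannot be approximated within $m^{1/2-\epsilon}$ unless $NP\subseteq ZPP$ [7, Theorem 4.7]. The market-clearing algorithm of [7] therefore delivers only part of each accepted demand, and its guarantee still deteriorates polynomially with $m$.

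The hard instances contain the incidence graph of an arbitrary graph, whereas transmission lines are laid out on a surface. For planar networks, [7, Theorem 4.6] proves only *NP*-hardness, using many sellers, and a footnote observes that the problem reduced from has an approximation scheme. This suggests our question: *does planarity make market clearing approximable, and does the answer depend on the form of trade?*

It does depend on the form of trade. On planar networks, the number of accepted Poolco requests can be approximated arbitrarily well, while the bilateral problem is APX-hard. The positive result comes from indistinguishability. The difference between two Poolco solutions is a single flow, and the paths of a single flow can be uncrossed.

**Organization.** Section 2 defines the problems, summarizes the results and discusses related work. Section 3 gives two examples, and Section 4 proves the hardness results. Section 5 develops two tools. Section 6 uses them to find small improving exchanges, and Section 7 gives the algorithm. Section 8 treats arbitrary weights and generator commitment. Section 9 lists what remains open.

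## 2 Problem Definitions and Results

We use the Poolco problem $\mathcal P$ of [7, Section 6]. The input is a digraph $G=(V,E)$ with arc capacities $c_e$, disjoint sets $S$ of suppliers and $C$ of customers, and a budget $B$, possibly infinite. Supplier $s$ has a price $p(s)\ge 0$. Customer $t$ has a demand $d_t>0$ and a weight $w_t>0$. All data are rational and written in binary, and $k=|C|$. An undirected edge stands for two opposite arcs. Several requests at one node are modeled by pendant customers.

For $f:E\to\mathbb Q$, let $f_{out}(x)$ be the net outflow at $x$. Put $f_{in}=-f_{out}$ and $\mathrm{pay}(f)=\sum_{s\in S}p(s)f_{out}(s)$. For a vector $v$ and a set $A$, write $v(A)=\sum_{t\in A}v_t$.

**Definition 1** *A set $A\subseteq C$ is* feasible *if some flow $f$ satisfies:*

- **(A1)** $f_{out}(x)\le 0$ for $x\notin S$, and $f_{in}(x)\le 0$ for $x\notin C$;
- **(A2)** $f_{in}(t)\ge d_t$ for $t\in A$;
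- **(A3)** $0\le f_e\le c_e$ for $e\in E$;
- **(A4)** $\mathrm{pay}(f)\le B$.

MAX-ACCEPTED *asks for a feasible $A$ maximizing $w(A)$.* MIN-DENIED *asks for a feasible $A$ minimizing $w(C\setminus A)$.*

Feasibility can be tested by a linear program, and subsets of feasible sets are feasible. By discarding surplus flow paths, we can give each feasible $A$ a *witness*: a rational flow as above with $f_{in}(t)=d_t$ on $A$ and $f_{in}(t)=0$ on $C\setminus A$.

With one supplier, $B=\infty$ and unit weights, MAX-ACCEPTED is the single-source (0/1-VERSION, MAX-#CONTRACTS) problem of [7]. With $w_t=d_t$ it is the single-source (0/1-VERSION, MAX-FEASIBLE FLOW) problem.

**Definition 2** *$G$ is a* $(g,a)$-network *if there is a set $Z$ of at most $a$ nodes such that $G-Z$ can be drawn without crossings on a surface of Euler genus at most $g$.*

Planar networks have $g=a=0$. We may assume that $Z$ contains no customer: move such a customer $t$ to a pendant node, attached by an arc of capacity $d_t$. Throughout,
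$$\kappa=1400\,(a+2)(2g+3).$$

**Definition 3** *For positive integers $q$ and $K$, weights are* $(q,K)$-graded *if the customers are partitioned into classes $C_1,\dots,C_q$ such that $w_t\le Kw_{t'}$ whenever $t'\in C_j$ and $t\in C_j\cup\dots\cup C_q$.*

Weights taking $q$ distinct values are $(q,1)$-graded, however far apart the values are.

In the *bilateral* problem, the network is undirected and each contract has a source, a sink and a value. A contract is satisfied if its value is injected at its source and withdrawn at its sink. One single-commodity flow must carry all injections. The definition in [7] lets unsatisfied contracts inject or withdraw up to their values. One could instead require them to do neither. Our hardness result holds under both conventions.

### 2.1 Summary of Results

Our main result is Theorem 7.3. On $(g,a)$-networks with $(q,K)$-graded weights, MAX-ACCEPTED can be approximated within $1-\delta$, and MIN-DENIED within $1+\delta$, by solving
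$$(k+1)^{O(\kappa K\,64^q/\delta^3)}$$
linear programs. For fixed $g,a,q,K$ this is a polynomial-time approximation scheme (PTAS). Accepted demands are met in full, and the capacities and budget are respected. Demands may exceed capacities by any factor. The algorithm needs neither a drawing nor the set $Z$.

For arbitrary weights and fixed $g,a,\delta$, the running time is $\exp\big(2^{O(\sqrt{\log k})}\big)$ times a polynomial (Theorem 8.1). Hence, under the Exponential Time Hypothesis, neither weighted problem is APX-hard on these networks. In polynomial time we obtain only an $O(\log k)$-approximation for MAX-ACCEPTED with arbitrary weights.

Section 4 shows three limits on these results, all for unit weights.

- One supplier in an undirected planar network already makes MAX-ACCEPTED *NP*-hard.
- On planar digraphs, the exponent of a PTAS must depend on $\delta$ unless $FPT=W[1]$.
- The bilateral problem is APX-hard under all the restrictions of [7, Theorem 4.6].

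**Related work.** We know of no earlier guarantee for $\mathcal P$ that exploits planarity. For single-source *unsplittable* flow, constant factors are known when no demand exceeds any capacity [8]. Without that assumption, Shepherd and Vetta [17] show that the number of routed demands is *NP*-hard to approximate within $m^{1-\epsilon}$, even on planar graphs. On planar networks, splitting therefore makes the difference between this bound and a PTAS. For splittable multicommodity flow with arbitrary demands, Chaturvedi et al. [5] obtain near-optimal throughput on general networks with $O(\log m/\log\log m)$ congestion.

The analysis of local search through a planar exchange graph is due to Chan and Har-Peled [4] and Mustafa and Ray [15]. Cohen-Addad, Klein and Mathieu [6] apply it under a cardinality constraint. Traub, Vargas Koch and Zenklusen [18] use non-crossing path decompositions to round planar single-source flows. We uncross the difference of two flows to obtain an exchange graph, and we combine its pieces by a linear program to respect the budget.

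Local search with bounded exchanges fails for weighted customers (Example 2). Weighted planar packing problems are often handled by guessing a separator with a short description [16]. Our separators follow the paths of an unknown flow, and we know no short description of them. We instead nest one local search inside another. The invariant is optimality for slightly perturbed weights, a notion taken from certified algorithms [2, 14].

## 3 Illustrative Examples: Comparing Two Solutions

**Example 1.** A supplier feeds a node $x$ through an arc of capacity $r$. There are $2r$ customers of unit demand attached to $x$. Let $A$ consist of $r$ of them and $T$ of the rest. To pass from $A$ to $T$, we take one unit from each member of $A$ and give one to each member of $T$. If every unit is spread evenly, each new customer depends on all the old ones, and the dependency graph is $K_{r,r}$. Pairing the units around $x$ without crossings gives a matching. So even in a tree, the paths must be chosen with care.

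**Example 2.** For $i=1,\dots,r$, a separate supplier feeds a node $x_i$. This node has arcs to customers $t_0$ and $t_i$. All capacities are 1. Customer $t_0$ has demand $r$ and weight $b$, where $b$ is a positive integer. The others have demand and weight 1. No change of at most $b$ customers improves $\{t_0\}$, yet the optimum has weight $r$ when $r\ge b$. To evaluate the removal of a heavy customer, one has to optimize again over the light ones.

## 4 Hardness Results

In this section all weights are 1 and there is no budget.

### 4.1 One Supplier

**Theorem 4.1** MAX-ACCEPTED *is NP-hard on undirected planar networks with one supplier.*

**Proof.** We reduce from INDEPENDENT SET in a connected plane graph $H$ [12]. Take a spanning tree of the dual, rooted at the outer face. Assign each edge $e$ of $H$ to an incident face $\phi(e)$. If $e$ is dual to a tree edge, let $\phi(e)$ be the parent face and let $\psi(e)$ be the child face. Working from the leaves upward, define
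$$D_e=\sum_{e':\,\phi(e')=\psi(e)}(\sigma_{e'}+D_{e'}),\qquad \sigma_e=2D_e+1,$$
with $D_e=0$ for the edges not dual to tree edges. These numbers have polynomial length.

Subdivide each edge $e=uv$ by a node $x_e$, and give both halves capacity $\sigma_e$. Place a node in each face, and let the one in the outer face be the supplier. Join $x_e$ to $\phi(e)$ with capacity $\sigma_e+D_e$. If $D_e>0$, also join it to $\psi(e)$ with capacity $D_e$. The network is planar. Each vertex $u$ of $H$ is a customer with $d_u=\sum_{e\ni u}\sigma_e$.

The supplier can deliver $\sigma_e$ to all nodes $x_e$ at once along the tree. Hence independent sets are feasible. Conversely, for $e=uv$, the edges leaving $\{u,v,x_e\}$ have total capacity
$$d_u+d_v-\sigma_e+2D_e=d_u+d_v-1.$$
So $u$ and $v$ cannot both be accepted. ∎

The next proof places in a network the reduction of Kulik and Shachnai [13] for two-dimensional knapsack.

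**Theorem 4.2** *Unless $FPT=W[1]$,* MAX-ACCEPTED *on planar digraphs with one supplier has no $(1-\delta)$-approximation whose running time is a computable function of $\delta$ times a fixed polynomial.*

**Proof.** Given positive integers $x_1,\dots,x_n,\tau$, it is $W[1]$-hard, with parameter $r$, to decide whether $r$ of the $x_i$ sum to $\tau$ [9]. Choose $Q$ larger than all these integers. The supplier has an arc of capacity $\tau$ to a node $L$, and an arc of capacity $rQ-\tau$ to a node $L'$. Customer $i$ has demand $Q$, an arc of capacity $x_i$ from $L$, and an arc of capacity $Q-x_i$ from $L'$. The underlying graph is $K_{2,n+1}$.

At most $r$ customers can be accepted. An accepted customer saturates both its arcs, so $r$ customers are feasible exactly when their numbers sum to $\tau$. Accuracy $\delta=1/(r+1)$ therefore decides the instance. ∎

### 4.2 Bilateral Contracts

**Theorem 4.3** *Maximizing the number of satisfied bilateral contracts is APX-hard, even if the network is planar with maximum degree 4, all capacities are 1, and all contracts have value 3.*

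**Proof.** INDEPENDENT SET is APX-hard in cubic graphs [1]. Let $H$ be cubic with $n$ vertices. By Vizing's theorem, its edges can be split into sets $E_1,E_2$, each of maximum degree at most 2.

For $j=1,2$, build *side $j$* as follows. Take a copy $v^j$ of each vertex and a copy of each edge $e\in E_j$, subdivided by a node $x_e$. Give each $x_e$ one dangling edge. Add dangling edges at each $v^j$ until its degree is 3. A side consists of paths and cycles, so it can be drawn with all its dangling edges in the outer face. There are at most $N=3n$ of them.

Take an $N\times N$ grid. Attach the dangling edges of side 1, in planar order, to distinct nodes of the left column. Attach those of side 2 to the right column in the same way. For each vertex $v$, create a contract of value 3 from $v^1$ to $v^2$.

If $e=uv\in E_j$, only five edges leave $\{u^j,v^j,x_e\}$. Satisfying both contracts would require six units to cross them. Under either convention, the satisfied contracts thus form an independent set.

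Conversely, let $I$ be independent. On each side, the members of $I$ reach $3|I|$ distinct dangling edges by edge-disjoint paths. It remains to send one unit from each of $r=3|I|$ nodes in the left column to $r$ nodes in the right column, one unit to each. We check the cut condition for a set $X$ of grid nodes.

- If one row lies inside $X$ and another lies outside, all $N\ge r$ columns are cut.
- If no row lies inside $X$, each source in $X$ is in a cut row.
- If no row lies outside $X$, each sink outside $X$ is in a cut row.

In each case, the cut is at least the number of sources in $X$ minus the number of sinks in $X$. So $I$ can be satisfied with all other contracts idle. ∎

## 5 Useful Tools

**Uncrossing a flow.** The following decomposition is used only in the analysis, so its size does not matter.

**Lemma 5.1** *Let $G$ be a $(g,a)$-network and let $h:E\to\mathbb Q$. Then $h$ is a finite sum of functions $h^P$, called* strands, *with these properties.*

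1. *On each arc, $h^P$ is zero or has the sign of $h$.*
2. *At each $x\notin Z$, the value $h^P_{out}(x)$ is zero or has the sign of $h_{out}(x)$. It is nonzero for at most two such $x$, called the* ends *of the strand.*
3. *The graph on $V\setminus Z$ that joins the two ends of every two-ended strand has Euler genus at most $g$.*

**Proof.** Scale $h$ to be integral, and fix a drawing of $G-Z$. Replace each arc $e$ by $|h_e|$ unit arcs drawn side by side, reversed if $h_e<0$. A unit arc with both endpoints in $Z$ is a strand by itself. If a unit arc has one endpoint in $Z$, replace that endpoint by a private leaf drawn next to the other endpoint.

Suppose a node $x\notin Z$ has both incoming and outgoing unit arcs. Then some incoming arc and some outgoing arc are consecutive around $x$. Detach these two from $x$ and join them to each other near $x$. This creates no crossing. Repeat while possible.

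At the end, the unit arcs have been joined into directed curves, open or closed, with pairwise disjoint interiors that avoid the nodes. Each $x\notin Z$ meets $|h_{out}(x)|$ curves. They all leave $x$ if $h_{out}(x)>0$, and they all enter it if $h_{out}(x)<0$. Take the flow along each curve as a strand. Properties 1 and 2 follow, and the curves draw the graph in property 3. ∎

**Dividing a weighted graph.** A *layering* is a partition of the vertices into sets $L_0,L_1,\dots$ such that each edge lies within one layer or joins consecutive layers.

**Theorem 5.2 ([10])** *Every graph of Euler genus at most $g$ has a layering and a tree decomposition in which each bag contains at most $2g+3$ vertices of each layer.*

We deduce a weighted form of Frederickson's divisions [11], using Baker's shifting argument [3].

**Lemma 5.3** *Let $X$ have Euler genus at most $g$, and vertex weights in $(0,\mu]$ with total $W$. Let $\ell\ge1$ be an integer and put $R=(2g+3)\ell(\ell+1)\mu$. There are vertex sets $V_1,\dots,V_r$ such that each vertex and each edge of $X$ lies within some $V_i$, and*
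$$w(V_i)\le4R\ \text{ for all } i,\qquad \sum_i w(V_i)\le(1+3/\ell)W.$$

**Proof.** Apply Theorem 5.2. Choose a residue class modulo $\ell$ whose layers have total weight at most $W/\ell$. For each integer $i$ in this class, take the subgraph induced by $L_i\cup\dots\cup L_{i+\ell}$, treating nonexistent layers as empty. Let $X'$ be the disjoint union of these subgraphs. It contains a copy of each vertex and edge of $X$, and weighs at most $(1+1/\ell)W$.

Restrict the tree decomposition to each subgraph and join the trees. This gives a tree decomposition of $X'$ whose bags weigh at most $(2g+3)(\ell+1)\mu=R/\ell$. Root it, and duplicate nodes so that each has at most two children. Charge the weight of each vertex to the highest node whose bag contains it.

While the remaining tree has charge at least $R$, choose a lowest node whose remaining subtree has charge at least $R$, and cut off that subtree. Its charge is at most $2R+R/\ell$. Whatever remains at the end forms one last part.

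For each part, take the union of its bags. A vertex of this union is charged to the part or belongs to its top bag. The union therefore weighs at most $2R+2R/\ell\le4R$. It also weighs at most $1+1/\ell$ times the charge of the part. Indeed, a part that was cut off has charge at least $R$, and the part containing the root has no vertices charged elsewhere. Let the $V_i$ be the images of these unions in $X$. Their total weight is at most $(1+1/\ell)^2W\le(1+3/\ell)W$. ∎

## 6 Small Improving Exchanges

We now show that if one feasible set is substantially better than another, a light part of their difference already gives an improvement. The improvement is measured by auxiliary values $v_t$, which the algorithm will choose.

**Theorem 6.1** *Let $A$ and $T$ be feasible in a $(g,a)$-network, and let $0<\eta\le1$. Suppose that $0\le v_t\le w_t\le\mu$ for all $t\in A\triangle T$, and that*
$$v(T\setminus A)-v(A\setminus T)>\eta\,w(A\triangle T).$$
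*Then there is a feasible $U$ with $A\cap T\subseteq U\subseteq A\cup T$ such that*
$$v(U\setminus A)>v(A\setminus U)\quad\text{and}\quad w(A\triangle U)\le\kappa\mu/\eta^3 .$$

**Proof.** Put $W=w(A\triangle T)$, $\ell=\lceil6/\eta\rceil$ and $R=(2g+3)\ell(\ell+1)\mu$. Then $R\le56(2g+3)\mu/\eta^2$. Define
$$\theta=\frac{10(a+2)R}{\eta W}.$$
If $\theta\ge1$, then $W\le\kappa\mu/\eta^3$ and we take $U=T$. Assume $\theta<1$.

*Dividing the difference.* Let $f$ and $f'$ be witnesses for $A$ and $T$. Apply Lemma 5.1 to $h=f'-f$. Let $X$ be the subgraph induced by $A\triangle T$ in the graph of property 3. Apply Lemma 5.3 to $X$, obtaining $V_1,\dots,V_r$. Assign each strand to an index $i$ such that $V_i$ contains all its ends in $A\triangle T$. Let $h^i$ be the sum of the strands assigned to $i$.

Let $T^\circ$ consist of the members of $T\setminus A$ that lie in exactly one $V_i$, and set
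$$\gamma_i=v(V_i\cap T^\circ)-v\big(V_i\cap(A\setminus T)\big).$$
Compare $\sum_i\gamma_i$ with $v(T\setminus A)-v(A\setminus T)$. A customer $t$ lying in $n_t$ of the sets causes a loss of at most $(n_t-1)w_t$. These losses total at most $3W/\ell$, so
$$\sum_i\gamma_i\ge\eta W-3W/\ell\ge\eta W/2. \tag{1}$$

*Choosing the pieces.* Maximize $\sum_i y_i\gamma_i$ over $y\in[0,1]^r$ subject to
$$\sum_i y_i\,w(V_i)=\theta\sum_i w(V_i),\qquad \sum_i y_i\,\mathrm{pay}(h^i)=\theta\,\mathrm{pay}(h),$$
$$\sum_i y_i\,h^i_{out}(z)=\theta\,h_{out}(z)\qquad(z\in Z).$$
The vector with all entries $\theta$ is feasible. By (1), the optimum is at least $\theta\eta W/2=5(a+2)R$. There are at most $a+2$ equations, so an optimal vertex $y$ has a set $J$ of at most $a+2$ fractional coordinates.

Obtain $U$ from $A$ in two steps. Remove the members of $A\setminus T$ lying in some $V_i$ with $y_i>0$. Then add the members of $T^\circ$ lying in some $V_i$ with $y_i=1$.

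*Feasibility.* Consider $f''=f+\sum_i y_ih^i$. By property 1 of Lemma 5.1, $f''$ lies between $f$ and $f'$ on every arc, which gives (A3). Its net outflow at every node lies between those of $f$ and $f'$. This follows from property 2 outside $Z$, and from the equations on $Z$. Hence (A1) holds, and (A2) holds on $A\cap T$.

Every strand ending at a retained member of $A\setminus T$ has multiplier 0. Every strand ending at an added customer has multiplier 1. So (A2) holds on all of $U$. Finally,
$$\mathrm{pay}(f'')=(1-\theta)\,\mathrm{pay}(f)+\theta\,\mathrm{pay}(f')\le B.$$

*Value and weight.* An index with $y_i=1$ contributes at least $\gamma_i$ to $v(U\setminus A)-v(A\setminus U)$. An index in $J$ contributes at least $-v(V_i\cap(A\setminus T))$, which is at least $y_i\gamma_i-w(V_i)$. Therefore
$$v(U\setminus A)-v(A\setminus U)\ge\sum_i y_i\gamma_i-\sum_{i\in J}w(V_i)\ge5(a+2)R-4(a+2)R>0.$$
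Moreover,
$$w(A\triangle U)\le\sum_{i:\,y_i>0}w(V_i)\le2\theta W+4(a+2)R\le\frac{24(a+2)R}{\eta}\le\frac{\kappa\mu}{\eta^3}.\qquad∎$$

## 7 Approximation Algorithms for Market Clearing

Assume that $1/\delta$ is an integer greater than 1. We allow a feasible set $M$ of *mandatory* customers, who must be accepted. The remaining customers have $(q,K)$-graded weights, with classes $C_1,\dots,C_q$. For now these weights are integers in $[1,k/\delta]$. Define
$$N_j=C_j\cup\dots\cup C_q,\qquad N_{q+1}=\emptyset,\qquad \eta_j=\delta/4^j,\qquad b_j=\lceil\kappa K/\eta_j^3\rceil .$$

### 7.1 A nested local search

A call at level $j$ receives a feasible set $F$ disjoint from $N_j$. For each $t\in N_j$, it also receives an interval
$$[\alpha_t,\beta_t]\subseteq[0,w_t]\quad\text{of length}\quad4\eta_jw_t .$$
An *extension* of $F$ is a feasible set $A$ with $A\setminus N_j=F$. It is *stable* if
$$\alpha(T\setminus A)\le\beta(A\setminus T)\quad\text{for every extension } T \text{ of } F.$$
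In words, no exchange pays when additions are valued at the lower endpoints and removals at the upper endpoints. The procedure below finds a stable extension. In it, $u(\cdot)$ and $v(\cdot)$ count only customers in $N_j$.

**SEARCH**$(j,F,\alpha,\beta)$

1. If $j=q+1$, return $F$. Otherwise put $A=F$ and $u_t=(\alpha_t+\beta_t)/2$ for $t\in N_j$.
2. For $t\in N_j$, put $v_t=u_t+\eta_jw_t$ if $t\in A$, and $v_t=u_t-\eta_jw_t$ otherwise. For $t\in N_{j+1}$, put $\alpha'_t=\min(u_t,v_t)$ and $\beta'_t=\max(u_t,v_t)$.
3. Consider each $D\subseteq C_j$ with $|D|\le b_j$, including $D=\emptyset$, for which $F'=(A\setminus N_{j+1})\triangle D$ is feasible. Compute $A'=\mathrm{SEARCH}(j+1,F',\alpha',\beta')$. If $u(A')>u(A)$, replace $A$ by $A'$ and go to Step 2.
4. If no $D$ gives an improvement, return $A$.

The new intervals lie inside the old ones and have length $\eta_jw_t=4\eta_{j+1}w_t$. The recursive calls are therefore valid. The initial call is $\mathrm{SEARCH}(1,M,(1-\delta)w,w)$. For unit weights, with $q=1$, it is ordinary local search.

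### 7.2 Analysis of the Search

**Lemma 7.1** *On a $(g,a)$-network, every call returns a stable extension.*

**Proof.** We use downward induction on $j$. The case $j=q+1$ is trivial. For $j\le q$, the set $A$ is always an extension of $F$, and $u(A)$ increases strictly. So the call terminates.

Suppose the returned set $A$ is not stable. Let $T$ be an extension with $\alpha(T\setminus A)>\beta(A\setminus T)$. In the last round, $v_t=\alpha_t+\eta_jw_t$ for $t\notin A$, and $v_t=\beta_t-\eta_jw_t$ for $t\in A$. Thus
$$v(T\setminus A)-v(A\setminus T)>\eta_j\,w(A\triangle T).$$
Apply Theorem 6.1, with $\mu$ the largest weight in $N_j$. It gives an extension $U$ with $v(U)>v(A)$ and $w(A\triangle U)\le\kappa\mu/\eta_j^3$.

Each member of $C_j$ weighs at least $\mu/K$. Hence $D=(A\triangle U)\cap C_j$ has at most $b_j$ members. The corresponding set $F'=U\setminus N_{j+1}$ is feasible, so the last round tried it and obtained some $A'$. Since $U$ is an extension of $F'$ at level $j+1$, induction gives $\alpha'(U\setminus A')\le\beta'(A'\setminus U)$.

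We claim that
$$[u(A')-u(A)]-[v(U)-v(A)]\ \ge\ \beta'(A'\setminus U)-\alpha'(U\setminus A'). \tag{2}$$
The table gives the contribution of a customer $t\in N_j$ to the left side. Customers in $A'\triangle U$ belong to $N_{j+1}$, so $\alpha'$ and $\beta'$ are defined for them.

| | in $A'$ and $U$ | in $A'$ only | in $U$ only | in neither |
|---|---|---|---|---|
| $t\notin A$ | $u_t-v_t\ge0$ | $u_t=\beta'_t$ | $-v_t=-\alpha'_t$ | $0$ |
| $t\in A$ | $0$ | $v_t=\beta'_t$ | $-u_t=-\alpha'_t$ | $v_t-u_t\ge0$ |

Summing proves (2). Its right side is non-negative, so $u(A')-u(A)\ge v(U)-v(A)>0$. The last round would then have found an improvement, a contradiction. ∎

**Lemma 7.2** *On a $(g,a)$-network, the initial call solves $(k+1)^{O(\kappa K64^q/\delta^3)}$ linear programs. It returns a feasible $A\supseteq M$ such that every feasible $T\supseteq M$ satisfies*
$$w(T)-w(A)\le\delta\,w(T\setminus A). \tag{3}$$

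**Proof.** Stability says that $(1-\delta)w(T\setminus A)\le w(A\setminus T)$, which is (3).

At level $j$, all $u_t$ are multiples of $\eta_j$, and $0\le u(A)\le k^2/\delta$. A call therefore has at most $1+k^2/(\delta\eta_j)\le(k+1)^{b_j}$ rounds. Each round tries at most $(k+1)^{b_j}$ sets. The bound follows because $\sum_jb_j=O(\kappa K64^q/\delta^3)$. ∎

We now remove the assumption that the weights are small integers.

**Theorem 7.3** *Consider $(g,a)$-networks with $(q,K)$-graded weights and arbitrary demands, capacities, prices and budget. For $0<\delta<1$, there is a deterministic $(1-\delta)$-approximation for* MAX-ACCEPTED *and a deterministic $(1+\delta)$-approximation for* MIN-DENIED. *Each runs in time $(k+1)^{O(\kappa K64^q/\delta^3)}$ times a polynomial in the input size. For* MIN-DENIED, *a feasible mandatory set may also be prescribed.*

**Proof.** Decreasing $\delta$ by a constant factor, assume that $1/\delta$ is an integer greater than 1. For a number $\omega$ chosen below, put $\lambda=\delta\omega/k$ and $w'_t=\lceil w_t/\lambda\rceil$. If $w_t\le\omega$, then $w'_t$ is an integer in $[1,k/\delta]$. Rounding up preserves the grading, since $K$ is an integer. For every set $Y$ of customers,
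$$w(Y)\le\lambda w'(Y)\le w(Y)+\delta\omega .$$
Let $T$ be an optimal solution.

For MAX-ACCEPTED, first discard the customers who are infeasible on their own. If none remain, return $\emptyset$. Otherwise let $\omega$ be the largest remaining weight, so that $\omega\le w(T)$. Run the search with weights $w'$ and $M=\emptyset$. By (3), $w'(A)\ge(1-\delta)w'(T)$. Hence $w(A)\ge(1-2\delta)w(T)$.

For MIN-DENIED, return $C$ if it is feasible. Otherwise try each weight as $\omega$. Make all heavier customers mandatory, skip the trial if the mandatory set is infeasible, and run the search with $w'$. Keep the best result. In one trial, $\omega$ is the largest weight in $C\setminus T$, and $T$ contains the mandatory set. There (3) gives
$$w'(C\setminus A)-w'(C\setminus T)\le\delta\,w'(C\setminus A).$$
Since $\omega\le w(C\setminus T)$, we get $w(C\setminus A)\le\frac{1+\delta}{1-\delta}\,w(C\setminus T)$.

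Rescaling $\delta$ completes both proofs. ∎

## 8 Extensions and Applications

### 8.1 Arbitrary weights

**Theorem 8.1** *On $(g,a)$-networks with arbitrary positive weights, both guarantees of Theorem 7.3 can be achieved in time*
$$\exp\!\Big(\kappa\,\delta^{-3}\,2^{O(\sqrt{\log(k/\delta)})}\Big)$$
*times a polynomial in the input size. For fixed $g$ and $a$,* MAX-ACCEPTED *also has a polynomial-time $O(\log k)$-approximation.*

**Proof.** Round the weights as in Theorem 7.3, so that the non-mandatory ones are integers in $[1,k/\delta]$. Put $q=\lfloor\sqrt{\log_2(k/\delta)}\rfloor+1$ and $K=2^q$. Then $K^q>k/\delta$. The classes
$$C_j=\{t:\ K^{q-j}\le w'_t<K^{q-j+1}\}$$
form a $(q,K)$-grading. As $K\,64^q=2^{7q}$, Lemma 7.2 gives the time bound.

For the last statement, round with $\delta=1/4$. Split the customers into $O(\log k)$ groups whose rounded weights differ by a factor of at most 2. Apply Theorem 7.3 to each group alone, and return the best solution. ∎

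Taking $w_t=d_t$ in MIN-DENIED gives the Poolco form of the "Minimum Flow denied" policy discussed in [7]. On networks with fixed $g$ and $a$, Theorem 7.3 gives it a PTAS when there are boundedly many distinct demands. Theorem 8.1 covers arbitrary demands.

### 8.2 Committing generators

Suppose there is no budget and all customers must be served. Each supplier $s$ has an output limit $o_s$ and a positive start-up cost. We want to switch on a sufficient set of suppliers at minimum total cost.

**Corollary 8.2** *On $(g,a)$-networks, feasible instances of this problem have a $(1+\delta)$-approximation. The running time is that of Theorem 7.3 for graded start-up costs, and that of Theorem 8.1 for arbitrary ones, with $k$ counting both customers and suppliers. In particular, the minimum number of generators has a PTAS for fixed $g$ and $a$.*

**Proof.** Turn each supplier $s$ into an ordinary node. Attach a path $s'\to x_s\to s$ with both capacities $o_s$, where $s'$ is a new supplier. Make $x_s$ a customer with demand $o_s$, whose weight is the start-up cost. The result is still a $(g,a)$-network. Accepting $x_s$ consumes the entire output of $s'$, which amounts to leaving $s$ off. Solve MIN-DENIED with the original customers mandatory. ∎

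## 9 Discussion and Concluding Remarks

On general networks, Poolco markets and bilateral contracts share the strong inapproximability proved in [7]. On planar networks they separate. In a Poolco market, two solutions differ by a flow whose uncrossed paths connect the customers in a planar pattern. Bilateral contracts tie together distant points of this pattern, and Theorem 4.3 shows that those ties rule out a PTAS unless $P=NP$. As in [7], the model imposes capacities and conservation of flow, but not Kirchhoff's voltage law.

Two questions remain open. First, we have not obtained a PTAS for arbitrary weights. The intervals in SEARCH shrink by a constant factor at each level, which makes the exponent of the running time exponential in the number of classes. Second, we do not know whether the results extend to all networks that exclude a fixed minor. Lemma 5.1 uses the cyclic order of the arcs around a node, and such an extension would need another way to choose the strands.
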